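\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ii}{\mathrm{i}}

\title{\bf A Short Proof of Asymptotic Normality for Differentially Private
Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially Private Stochastic Gradient Descent (DP-SGD) draws every
minibatch from the same finite data set. Xia, Zhang and Cai showed that its
averaged iterate is asymptotically normal, with a covariance that is the sum of
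a statistical, a sampling and a privacy term. We give a short, self-contained
proof of their theorem at full strength. A single scalar recursion, discounted
by its own accumulated drift, controls the iterates, and one summation by parts
then linearizes their average. The proof needs no empirical minimizer, stopping
times, products of matrices or comparison processes. It allows any batch size
and also covers non-private SGD, Poisson subsampling and gradient clipping.
\end{abstract}

\section{Introduction}

Stochastic Gradient Descent (SGD) is the standard way to fit a model to a large
sample, and its noisy version, DP-SGD, is the standard way to do so privately
\citep{abadi}. Let $z_1,z_2,\dots$ be independent and identically distributed
(i.i.d.) copies of $Z$, let $l(z;\theta)$ be a convex loss, and let
$\theta^*\in\mR^p$ minimize $\calL(\theta)=\E\,l(Z;\theta)$. From the first $n$
observations and a fixed starting point $\theta_0$, DP-SGD computes
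\begin{equation}\label{eq:update}
\theta_t=\theta_{t-1}-\eta_t\{G_t(\theta_{t-1})+\xi_t\},\qquad
G_t(\theta)=\frac1m\sum_{i\in I_t}\nabla l(z_i;\theta),
\end{equation}
and returns $\bar\theta_T=T^{-1}\sum_{t=1}^T\theta_t$. Here $I_t$ is a uniformly
random subset of $\{1,\dots,n\}$ of size $m$, and $\xi_t\sim N(0,\sigma_1^2\bI)$.
All these draws are independent of one another and of the data. The case
$\sigma_1=0$ is called \emph{randomized SGD}.

When each step uses a fresh observation, the asymptotic normality of
$\bar\theta_T$ goes back to \citet{ruppert} and \citet{polyak}. Polyak and
Juditsky compare the iterates with a linear recursion and estimate the matrix
products that solve it. Summation by parts gives another route to the average;
see \citet{pelletier}, \citet{moulines} and \citet{godichon}. Both routes need a
rate for the individual iterates. If the objective is only locally strongly
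convex, this rate is usually obtained by stopping the process when it leaves a
ball. \citet{godichon} obtains mean-square rates instead from recursions that
couple several higher moments.

For the algorithm \eqref{eq:update}, which reuses the data, the limit was found
by \citet{xia}, henceforth XZC. They first treat a linear model through matrix
products. They then construct and expand the empirical risk minimizer, localize
the iterates around it by a maximal inequality, and bound the stopped moments.
Finally they couple the iterates to a linear process and verify a conditional
central limit theorem (CLT) for the scores at the empirical minimizer. Their
functional CLT uses summation by parts, again with the empirical minimizer and
the stopping times. Two later papers study related algorithms.
\citet{chenwangxia} treat decentralized DP-SGD under global strong convexity,
globally Lipschitz gradients and fourth moments. \citet{slim} treat multi-pass
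estimation in moment models when $T^{1-\alpha}/n\to0$, where $\alpha$ is the
step-size exponent; they also center at the full-sample estimator and use
stopping times. Neither set of conditions covers the theorem of XZC, and we know
of no other proof of it.

\subsection{Contributions}

We reprove the main result of XZC, their Theorem 2, together with their
Theorems 1 and 5. The limit laws are theirs, and the contribution here is the
proof.

\begin{enumerate}
\item We remove the localization. Proposition \ref{prop:discount} shows that
weighting by the exponential of minus the accumulated drift turns local
contraction into global contraction. Its proof takes a few lines and requires
only second moments of the gradients.
\item We remove the empirical minimizer, by measuring the distance from the
iterate to a deterministic ball of radius $n^{-\alpha/2}$ around $\theta^*$. All
scores in the final CLT are then evaluated at the nonrandom point $\theta^*$.
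\item The same argument gives a rate for the remainder and allows any batch size
$1\le m\le n$. Gradient clipping requires rechecking one drift inequality, with
no new probabilistic estimate.
\end{enumerate}

The summation by parts is the classical one cited above, and conditioning on the
data to separate the three components follows XZC. Other borrowed ideas are
credited where they appear.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\bI$ for the identity
matrix and $\ii$ for the imaginary unit. Put $k=T/n$,
$h(\theta)=n^{-1}\sum_{i=1}^n\nabla l(z_i;\theta)$, and
\[
A=\nabla^2\calL(\theta^*),\qquad
S=\E\{\nabla l(Z;\theta^*)\nabla l(Z;\theta^*)^\top\}.
\]
The deterministic parameters $T$, $m$ and $\sigma_1$ may depend on $n$, and limits
are taken as $n\to\infty$. The constant $C$ may change from line to line. It
never depends on $n$, $t$ or the realized data.

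\section{SGD with Randomized Subsampling}

We work under the following conditions, which are Assumptions 1, 2(i) and 5 of
XZC.

\begin{assumption}\label{ass:convex}
For some $\lambda>0$, the function $\calL$ is $\lambda$-strongly convex on a
neighborhood $\Theta$ of $\theta^*$, and its Hessian $A$ at $\theta^*$ exists.
\end{assumption}

\begin{assumption}\label{ass:growth}
Each $l(z;\cdot)$ is convex and continuously differentiable on $\mR^p$, and
$\|\nabla l(z;\theta)\|\le B(z)(1+\|\theta\|)$ for all $\theta$, where
$\E B(Z)^2<\infty$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
Each $l(z;\cdot)$ is twice differentiable on $\Theta$. With
$H(z)=\nabla^2l(z;\theta^*)$, we have $\E\|H(Z)\|^2<\infty$ and
$\|\nabla^2l(z;\theta)-H(z)\|\le L_2\|\theta-\theta^*\|$ on $\Theta$, for a
constant $L_2$.
\end{assumption}

\begin{theorem}\label{thm:sgd}
Let Assumptions \ref{ass:convex}--\ref{ass:smooth} hold. Let
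$\eta_t=\eta t^{-\alpha}$ with $\eta>0$ and $\alpha\in(1/2,1)$, let $1\le m\le n$,
and let $k\ge c_0$ for a constant $c_0>0$. If $\sigma_1=0$, then
\[
\{1+1/(km)\}^{-1/2}\sqrt n\,(\bar\theta_T-\theta^*)
\stackrel{d}{\to}N(0,A^{-1}SA^{-1}).
\]
\end{theorem}

Theorem \ref{thm:sgd} will be proved together with its private counterpart. The
next example shows the two obstacles that a proof must overcome.

\begin{example}
Let $l(z;\theta)=\{1+(\theta-z)^2\}^{1/2}$ and $Z\sim N(0,1)$, so that
$\theta^*=0$. The usual contraction inequality $\theta h(\theta)\ge c\theta^2$
fails for large $|\theta|$, because $|h|\le1$. It also fails near zero, because
$h(0)\neq0$ almost surely.
\end{example}

The failure near $\theta^*$ occurs on the scale $n^{-1/2}$, so we ignore a
slightly larger ball, of radius $n^{-\alpha/2}$. Distance to a bounded set is a
known device for biased recursions; see, for example, \citet{liu}. The failure
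far from $\theta^*$ is handled by the following result, in which the drift is
allowed to saturate.

\begin{proposition}\label{prop:discount}
Let $\eta_t$ be as in Theorem \ref{thm:sgd}, and let $c,K>0$. Let $(V_t)_{t\ge0}$
be nonnegative and adapted to a filtration $(\mathcal F_t)$, with $V_0\le K$ and
\begin{equation}\label{eq:recursion}
\E(V_t\mid\mathcal F_{t-1})\le V_{t-1}-\gamma_t+K\eta_t^2(1+V_{t-1}),\qquad
\gamma_t=c\eta_t\frac{V_{t-1}}{1+V_{t-1}}.
\end{equation}
Put $\Gamma_t=\gamma_1+\dots+\gamma_t$ and $\Gamma_0=0$. Then, for all $t\ge0$,
\[
\E\,\Gamma_t\le C\qquad\text{and}\qquad \E(e^{-\Gamma_t}V_t)\le C\eta_{t+1},
\]
where $C$ depends only on $c,K,\eta,\alpha$.
\end{proposition}

The second bound is the rate available under global strong convexity, up to the
weight $e^{-\Gamma_t}$. The first says that removing the weight costs only a
factor $O_p(1)$. The first bound and the use of predictable normalizing factors
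come from \citet{robbins}, and the induction at the end of the proof is a case of
the lemma of \citet{chung}. We have not seen the accumulated drift used as the
normalizing factor in this way.

\section{Asymptotic Normality of DP-SGD}

We now allow privacy noise and state the main theorem.

\begin{theorem}\label{thm:dp}
Under the conditions of Theorem \ref{thm:sgd}, with $\sigma_1=O(1)$ in place of
$\sigma_1=0$,
\[
\sqrt n\,(\bar\theta_T-\theta^*)\stackrel{d}{\to}
\phi_{stat}+\phi_{sam}+\phi_{privacy},
\]
where the summands are independent centered Gaussian vectors with respective
covariances
\[
A^{-1}SA^{-1},\qquad \frac{A^{-1}SA^{-1}}{km},\qquad \frac{\sigma_1^2A^{-2}}{k}.
\]
If these covariances vary with $n$, the statement means that, for each bounded
continuous function, its expectations at the two sides differ by $o(1)$.
\end{theorem}

This contains Theorem 2 of XZC, including the case of varying parameters and
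arbitrarily large $T$. Their statement also assumes bounded $m$, bounded gradient
sensitivity and their Assumption 2(ii)--(iii), none of which is needed here. The
three Gaussian vectors arise from
\[
U_1=\sqrt n\,h(\theta^*),\qquad
U_2=\frac{\sqrt n}{T}\sum_{t=1}^T\{G_t(\theta^*)-h(\theta^*)\},\qquad
U_3=\frac{\sqrt n}{T}\sum_{t=1}^T\xi_t,
\]
which do not involve the iterates.

\begin{proposition}\label{prop:linear}
Under the conditions of Theorem \ref{thm:dp}, with
$\varepsilon_n=n^{(\alpha-1)/2}+n^{1/2-\alpha}\to0$,
\[
\sqrt n\,(\bar\theta_T-\theta^*)=-A^{-1}(U_1+U_2+U_3)+O_p(\varepsilon_n).
\]
\end{proposition}

XZC also consider Poisson subsampling. There each index enters $I_t$
independently with probability $m/n$, and the divisor in \eqref{eq:update}
remains $m$. Section \ref{sec:poisson} of the Supplementary Material shows that
all our results hold for this scheme as well.

\section{Gradient Clipping}

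Clipping at level $\tau$ replaces each gradient $g=\nabla l(z_i;\theta)$ in
\eqref{eq:update} by $g/\max(1,\|g\|/\tau)$. For this variant we use the
sensitivity bound, which is Assumption 3 of XZC.

\begin{assumption}\label{ass:sens}
There is a constant $\Delta$ with
$\|\nabla l(z;\theta)-\nabla l(z';\theta)\|\le\Delta$ for all $z,z',\theta$.
\end{assumption}

\begin{theorem}\label{thm:clip}
Let Assumption \ref{ass:sens} and the conditions of Theorem \ref{thm:dp} hold.
For every sufficiently large fixed $\tau$, the conclusions of Theorem
\ref{thm:dp} and Proposition \ref{prop:linear} hold for clipped DP-SGD.
\end{theorem}

This recovers Theorem 5 of XZC. After clipping, our lower bound on the inward
component of the mean gradient decays like $1/\|\theta-\theta^*\|$. That is still
enough for \eqref{eq:recursion}.

\section{Conclusion and Discussion}

The three-component limit for DP-SGD follows from a discounted second-moment
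bound, a summation by parts and a calculation with characteristic functions. We
have not reproved the privacy accounting or the confidence intervals of XZC. In
particular, their functional CLT requires a bound on the boundary term of the
summation by parts that is uniform in time, which Proposition
\ref{prop:discount} does not provide.

\appendix
\section*{Supplementary Material}

\section{Proofs of the Main Results}\label{sec:proofs}

We use the strong law of large numbers, the i.i.d.\ CLT, and the theorems of
L\'evy and Slutsky. We also use the following rate in the strong law: the mean of
$n$ centered i.i.d.\ variables with finite variance is $o(n^{-\beta})$ almost
surely, for each $\beta<1/2$ \citep[Section 2.5]{durrett}.

\subsection{Proof of Proposition \ref{prop:discount}}

\begin{proof}
Adding $1+\Gamma_t$ to both sides of \eqref{eq:recursion} and taking expectations
gives
\[
\E(1+V_t+\Gamma_t)\le(1+K\eta_t^2)\,\E(1+V_{t-1}+\Gamma_{t-1}).
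\]
Since $\sum_t\eta_t^2<\infty$, the first bound follows.

The definition of $\gamma_t$ can be rewritten as
$\gamma_t=(c\eta_t-\gamma_t)V_{t-1}$. Substituting this in \eqref{eq:recursion}
and using $1+x\le e^x$, we get
\[
\E(V_t\mid\mathcal F_{t-1})\le e^{\gamma_t-c\eta_t+K\eta_t^2}\,V_{t-1}+K\eta_t^2.
\]
Multiply by $e^{-\Gamma_t}\le1$, which is $\mathcal F_{t-1}$-measurable and
cancels $e^{\gamma_t}$. Then $x_t=\E(e^{-\Gamma_t}V_t)/\eta_{t+1}$ satisfies
\[
x_t\le\frac{\eta_t}{\eta_{t+1}}\big(e^{-c\eta_t+K\eta_t^2}x_{t-1}+K\eta_t\big).
\]
Here $\eta_t/\eta_{t+1}=1+O(1/t)=1+o(\eta_t)$ as $t\to\infty$. Hence, beyond an
index depending only on $c,K,\eta,\alpha$,
\[
x_t\le(1-c\eta_t/2)x_{t-1}+2K\eta_t\le\max(x_{t-1},4K/c).
\]
The preceding display bounds the finitely many earlier terms, so $x_t\le C$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:linear}}

\begin{proof}
Translate the parameter so that $\theta^*=0$, which multiplies $B$ by a constant.
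Write $g(z,\theta)=\nabla l(z;\theta)$ and $\rho=n^{-\alpha/2}$.

\medskip\noindent\emph{Step 1: bounds on the gradients.}
With $\Lambda=C(1+B+\|H\|)$, we have $\E\Lambda(Z)^2<\infty$ and, for all $\theta$,
\begin{equation}\label{eq:envelope}
\begin{gathered}
\|g(z,0)\|\le\Lambda(z),\qquad \|g(z,\theta)-g(z,0)\|\le\Lambda(z)\|\theta\|,\\
\|g(z,\theta)-g(z,0)-H(z)\theta\|\le\Lambda(z)\|\theta\|^2.
\end{gathered}
\end{equation}
Indeed, on a small fixed ball around $0$ these follow from Assumptions
\ref{ass:growth}--\ref{ass:smooth} and the mean value inequality. Outside that
ball they follow from the growth bound, since there
$1+\|\theta\|\le C\min(\|\theta\|,\|\theta\|^2)$. Dominated convergence gives
$\nabla\calL(\theta)=\E g(Z,\theta)$. Thus $\E g(Z,0)=0$ and, by
\eqref{eq:envelope}, $\E H(Z)=A$. Assumption \ref{ass:convex} gives
$A\succeq\lambda\bI$.

Because $\alpha/2<1/2$, almost every data sequence satisfies
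\begin{equation}\label{eq:data}
\begin{gathered}
\frac1n\sum_{i=1}^n\Lambda(z_i)^2\to\E\Lambda(Z)^2,\qquad
\frac1n\sum_{i=1}^ng(z_i,0)g(z_i,0)^\top\to S,\\
\|h(0)\|+\Big\|\frac1n\sum_{i=1}^nH(z_i)-A\Big\|=o(\rho).
\end{gathered}
\end{equation}
Fix such a sequence, and take $n$ large enough, depending on the sequence. Let
$\mP^*$ and $\E^*$ refer to the randomness of the algorithm alone, and let
$\E^*_{t}$ denote the conditional expectation given its first $t$ steps. We have
$\E^*G_t(\theta)=h(\theta)$. By \eqref{eq:envelope}, \eqref{eq:data} and Jensen's
inequality within the minibatch,
\begin{gather}
\E^*\|G_t(\theta)-G_t(0)\|^2\le C\|\theta\|^2,\qquad
\E^*\|G_t(\theta)+\xi_t\|^2\le C(1+\|\theta\|^2),\label{eq:noise}\\
\|h(\theta)-h(0)-A\theta\|\le C_1(\|\theta\|^2+\rho^2),\label{eq:taylor}
\end{gather}
for a nonrandom constant $C_1$. Since $(I_t,\xi_t)$ is independent of the past,
\eqref{eq:noise} also holds under $\E^*_{t-1}$ at $\theta=\theta_{t-1}$. In
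particular, all iterates are square integrable under $\mP^*$.

Let $r=\min\{1,\lambda/(8C_1)\}$ and let $u$ be a unit vector. For
$\rho\le s\le r$, \eqref{eq:taylor} and \eqref{eq:data} give
$\langle u,h(su)\rangle\ge\lambda s-2C_1s^2-\|h(0)\|\ge\lambda s/2$. By convexity,
$\langle u,h(su)\rangle$ is nondecreasing in $s$. Hence, with $c=\lambda r$,
\begin{equation}\label{eq:drift}
2\langle u,h(su)\rangle\ \ge\ \lambda\min(s,r)\ \ge\
c\,\frac{s-\rho}{1+(s-\rho)^2}\qquad\text{for all }s\ge\rho.
\end{equation}
These ways of making local bounds global are standard; compare \citet{godichon}
and XZC.

\medskip\noindent\emph{Step 2: the size of the iterates.}
Let $\Pi$ be the projection onto the ball $\{\|\theta\|\le\rho\}$, and set
\[
V_t=\|\theta_t-\Pi\theta_t\|^2=\max(\|\theta_t\|-\rho,0)^2.
\]
Then $\|\theta_t\|^2\le2V_t+2\rho^2$ and $V_t\le\|\theta_t-\Pi\theta_{t-1}\|^2$.
Expanding the last square by \eqref{eq:update} and using \eqref{eq:noise},
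\[
\E^*_{t-1}V_t\le V_{t-1}
-2\eta_t\langle\theta_{t-1}-\Pi\theta_{t-1},h(\theta_{t-1})\rangle
+C\eta_t^2(1+V_{t-1}).
\]
Writing $\theta_{t-1}=su$, the vector $\theta_{t-1}-\Pi\theta_{t-1}$ is zero if
$s\le\rho$ and equals $(s-\rho)u$ otherwise. So \eqref{eq:drift} yields
\eqref{eq:recursion}. Proposition \ref{prop:discount} gives $\E^*\Gamma_T\le C$
and, for $1\le t\le T+1$,
\begin{equation}\label{eq:moment}
a_t:=\E^*\big(e^{-\Gamma_{t-1}}\|\theta_{t-1}\|^2\big)
\le C(\eta_t+\rho^2)\le C\rho^2(T/t)^\alpha.
\end{equation}
The last inequality uses $T\ge c_0n$. Consequently $\sum_{t=1}^Ta_t\le C\rho^2T$.

\medskip\noindent\emph{Step 3: summation by parts.}
Define
\[
q_t=h(\theta_{t-1})-h(0)-A\theta_{t-1},\qquad
\zeta_t=G_t(\theta_{t-1})-G_t(0)-h(\theta_{t-1})+h(0).
\]
The update \eqref{eq:update} reads
$(\theta_{t-1}-\theta_t)/\eta_t=A\theta_{t-1}+G_t(0)+\xi_t+q_t+\zeta_t$. Write
$1/\eta_t=\delta_1+\dots+\delta_t$, where
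$0\le\delta_t=\{t^\alpha-(t-1)^\alpha\}/\eta\le t^{\alpha-1}/\eta$. Summing over
$t$ gives
\begin{equation}\label{eq:abel}
TA\bar\theta_T+\sum_{t=1}^T\{G_t(0)+\xi_t\}
=\underbrace{\sum_{t=1}^T\delta_t(\theta_{t-1}-\theta_T)+A(\theta_T-\theta_0)}_{R_1}
-\underbrace{\sum_{t=1}^Tq_t}_{R_2}-\underbrace{\sum_{t=1}^T\zeta_t}_{R_3}.
\end{equation}
We bound the three remainders in the norm $\|Y\|_\Gamma=\E^*(e^{-\Gamma_T}\|Y\|)$.
Since $\Gamma_t$ is nonnegative and nondecreasing, the Cauchy--Schwarz inequality
gives $\|Y\|_\Gamma^2\le\E^*(e^{-\Gamma_t}\|Y\|^2)$ for every $t\le T$. By
\eqref{eq:moment} and \eqref{eq:taylor},
\[
\|R_1\|_\Gamma\le C\rho\sum_{t=1}^Tt^{\alpha-1}(T/t)^{\alpha/2}\le C\rho T^\alpha,
\qquad
\|R_2\|_\Gamma\le C_1\sum_{t=1}^T(a_t+\rho^2)\le C\rho^2T.
\]
For $R_3$, put $M_t=\zeta_1+\dots+\zeta_t$. Since $\E^*_{t-1}\zeta_t=0$,
\eqref{eq:noise} gives $\E^*_{t-1}\|M_t\|^2\le\|M_{t-1}\|^2+C\|\theta_{t-1}\|^2$.
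Multiply by the predictable factor $e^{-\Gamma_t}\le e^{-\Gamma_{t-1}}$, take
expectations and telescope:
\[
\|R_3\|_\Gamma^2\le\E^*\big(e^{-\Gamma_T}\|M_T\|^2\big)
\le C\sum_{t=1}^Ta_t\le C\rho^2T\le C(\rho T^\alpha)^2.
\]

The left side of \eqref{eq:abel}, multiplied by $\sqrt n/T$, is
$R:=\sqrt nA\bar\theta_T+U_1+U_2+U_3$. We have shown that
$\|R\|_\Gamma\le C\sqrt n(\rho T^{\alpha-1}+\rho^2)\le C\varepsilon_n$. By Markov's
inequality, for every $x>0$,
\[
\mP^*(\|R\|>xe^x\varepsilon_n)
\le\mP^*(\Gamma_T>x)+\mP^*(e^{-\Gamma_T}\|R\|>x\varepsilon_n)\le C/x.
\]
For almost every data sequence this holds for all large $n$, with a nonrandom
$C$. Fatou's lemma gives $\limsup_n\mP(\|R\|>xe^x\varepsilon_n)\le C/x$. Hence
$R=O_p(\varepsilon_n)$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:sgd} and \ref{thm:dp}}\label{sec:clt}

\begin{proof}
Let $Y_j$ be finitely many independent centered variables with $|Y_j|\le b\le1$,
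variances $w_j$ and total variance $w$. Comparing products factor by factor and
using Taylor's formula gives the familiar bound
\begin{equation}\label{eq:cf}
\big|\E e^{\ii\sum_jY_j}-e^{-w/2}\big|
\le\sum_j\big|\E e^{\ii Y_j}-e^{-w_j/2}\big|
\le\sum_j\Big(\frac{bw_j}{6}+\frac{w_j^2}{8}\Big)\le bw.
\end{equation}

Fix $v\in\mR^p$ and a data sequence satisfying \eqref{eq:data}. Under $\mP^*$,
$v^\top U_2$ is a sum of $T$ independent centered variables, each bounded by
\[
b_n=\frac{2\|v\|}{c_0\sqrt n}\max_{i\le n}\Lambda(z_i).
\]
The first limit in \eqref{eq:data} forces $\Lambda(z_n)^2/n\to0$, so $b_n\to0$.
Let $S_n=n^{-1}\sum_ig(z_i,0)g(z_i,0)^\top-h(0)h(0)^\top$, which tends to $S$. By
the variance formula for sampling without replacement, the total variance is
\[
\frac1k\cdot\frac{n-m}{m(n-1)}\,v^\top S_nv=\frac{v^\top Sv}{km}+o(1).
\]
Thus \eqref{eq:cf} gives
$\E^*e^{\ii v^\top U_2}=\exp\{-v^\top Sv/(2km)\}+o(1)$ almost surely.

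The vector $U_1$ is a function of the data and converges in distribution to
$N(0,S)$. The vector $U_3$ has law $N(0,\sigma_1^2\bI/k)$ and is independent of
$(U_1,U_2)$. Conditioning on the data and using bounded convergence, we obtain,
for all $v_1,v_2,v_3\in\mR^p$,
\[
\E\exp\Big(\ii\sum_{j=1}^3v_j^\top U_j\Big)
=\exp\Big\{-\frac12\Big(v_1^\top Sv_1+\frac{v_2^\top Sv_2}{km}
+\frac{\sigma_1^2\|v_3\|^2}{k}\Big)\Big\}+o(1).
\]
The sequences $1/(km)$ and $\sigma_1^2/k$ are bounded, so it suffices to prove
both theorems along subsequences on which they converge. There, L\'evy's
continuity theorem shows that $(U_1,U_2,U_3)$ converges to three independent
Gaussian vectors with the indicated covariances. Proposition \ref{prop:linear}
and Slutsky's theorem give Theorem \ref{thm:dp}. Setting $\sigma_1=0$ and
dividing by $\{1+1/(km)\}^{1/2}$ gives Theorem \ref{thm:sgd}.
\end{proof}

\section{Sampling Schemes and Clipping}

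\subsection{Poisson Subsampling}\label{sec:poisson}

Apart from the identity $\E^*G_t=h$, which still holds, the law of $I_t$ was used
in two places. Let $J_{ti}$ be the indicator of $i\in I_t$. For any vectors $y_i$
with mean $\bar y$,
\[
\E^*\Big\|\frac1m\sum_{i=1}^nJ_{ti}y_i\Big\|^2
=\|\bar y\|^2+\Big(\frac1m-\frac1n\Big)\frac1n\sum_{i=1}^n\|y_i\|^2
\le\frac2n\sum_{i=1}^n\|y_i\|^2.
\]
This gives \eqref{eq:noise}. In Section \ref{sec:clt}, write $v^\top U_2$ as the
sum of the $nT$ independent centered variables
$\sqrt n\,(J_{ti}-m/n)\,v^\top g(z_i,0)/(mT)$. Each is bounded by $b_n$, and their
total variance is
\[
\frac1k\Big(\frac1m-\frac1n\Big)\frac1n\sum_{i=1}^n\{v^\top g(z_i,0)\}^2
=\frac{v^\top Sv}{km}+o(1).
\]
So \eqref{eq:cf} applies, and the remaining steps are unchanged.

\subsection{Proof of Theorem \ref{thm:clip}}

\begin{proof}
Keep $\theta^*=0$, and let $\Lambda$, $h$ and $r$ be those of the unclipped
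problem. Take
\[
\tau\ge\max\{\Delta+\E\Lambda(Z),\ 4\Delta^2/(\lambda r)\}.
\]
By Assumption \ref{ass:sens} and \eqref{eq:envelope},
\[
\|g(z,\theta)\|\le\Delta+\|\E g(Z,\theta)\|\le\tau\max(1,\|\theta\|).
\]
Clipping therefore changes nothing on the unit ball, and it preserves the growth
bound. These were the only inputs to \eqref{eq:envelope}--\eqref{eq:taylor},
which thus hold for the clipped gradients with the same $H$, $A$ and $S$. It
remains to check the outer inequality in \eqref{eq:drift} for their sample mean
$\tilde h$, and only for $s>1$.

Following XZC, we compare the clipping factors of the different observations. At
$\theta=su$, write $g_i=g(z_i,\theta)$, $h=h(\theta)$, and
\[
\omega_i=\frac1{\max(1,\|g_i\|/\tau)}\ge\frac1s,\qquad
\omega_0=\frac1{\max(1,\|h\|/\tau)},\qquad
\bar\omega=\frac1n\sum_{i=1}^n\omega_i.
\]
Since $\|g_i-h\|\le\Delta$, we have
$|\omega_i-\omega_0|=\omega_i\omega_0|\omega_i^{-1}-\omega_0^{-1}|
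\le\omega_i\Delta/\tau$. Since $\sum_i(g_i-h)=0$, we have
$\tilde h(su)=\bar\omega h+n^{-1}\sum_i(\omega_i-\omega_0)(g_i-h)$. Applying the
first inequality in \eqref{eq:drift} to $h$,
\[
2\langle u,\tilde h(su)\rangle
\ge\bar\omega\Big(\lambda r-\frac{2\Delta^2}{\tau}\Big)
\ge\frac{\lambda r}{2s}
\ge\frac{\lambda r}{4}\cdot\frac{s-\rho}{1+(s-\rho)^2}.
\]
The last step uses $sd\le(1+d)d\le2(1+d^2)$ for $d=s-\rho$. Steps 2 and 3 and
Section \ref{sec:clt} now apply with $c=\lambda r/4$.
\end{proof}

\end{document}
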